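# Vanishing Error Bounds and Minimax Rates for the Controllability of Coarsely Measured Block-Model Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of group average controllability for a linear system on an $n$-node stochastic block model of density $\rho$ with a fixed number of communities. Only the edge densities among $m$ disjoint groups of $r$ nodes are observed. The existing error bounds, due to Ghoroghchian, Anguluri, Dasarathy and Draper, contain a term of order $\sqrt{n/(mr)}\ge1$ and so never tend to zero. We remove this term.

For nondegenerate models with $m\rho\ge\log m$, we show that the error of the reduced-order method equals an explicit bias, up to $O(1/(r\sqrt{m\rho})+1/(m\rho))$ in expectation. We then give a learning-based estimator for well-conditioned models with one pure group per community. When $m\rho$ exceeds a large multiple of $\log m$, its expected error is $O(\beta+1/\sqrt{nr\rho}+1/(mr\sqrt\rho))$, where $\beta$ bounds the mismatch between measured and true community proportions. For smaller $m\rho$, provided $n\rho^2\ge1$, the only additional term is $\sqrt{\log m/(mr^2\rho)}$.

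We prove matching minimax lower bounds outside a constant-factor window around $m\rho=\log m$. They assume that $m$ and $n\rho^2$ are large, that at most half of the nodes are measured, a divisibility condition, and, below the window, $r\ge\log m$.

## 1 Introduction

Deciding where to actuate a large network requires comparing the influence of candidate sites, often without a map of the individual connections. In brain stimulation, for example, an electrode acts on a whole population of neurons, and imaging reports only aggregate connectivity between populations. Controllability scores are routinely computed from such aggregate graphs [2]. We ask how close those scores are to the scores of the underlying system, and how close any method can get.

Ghoroghchian, Anguluri, Dasarathy and Draper [1] formalized this question for the stochastic block model (SBM). They analyzed two estimators of the normalized vector of group average controllabilities. The *passively reduced-order model* (PROM) runs the dynamics on the coarse graph itself. The *learning-based* method first fits a mixed-membership model.

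For a fixed failure probability, their main theorem bounds the $\ell_1$ error of PROM by a multiple of
$$
\frac1{\rho^3}\sqrt{\frac{\log n}{n}}+\frac1{\rho^3}\sqrt{\frac{\log m}{m}}+\sqrt{\frac{n}{mr}}+(\text{two synchronization terms}).\tag{1}
$$
Their bound for the learning-based method keeps the first and third terms, and adds three parameter-estimation errors that are left unbounded. The groups are disjoint, so $mr\le n$ and the third term is at least $1$. The error itself is at most $2$. Neither bound therefore establishes consistency.

Our contributions are the following.

1. In Section 3 we determine the error of PROM from both sides, for nondegenerate models with $m\rho\ge\log m$. The measured fraction $mr/n$ may be arbitrarily small. By comparison, the second term of (1) vanishes only if $m\rho^6\gg\log m$. Our formula also reveals a bias that can persist under perfect synchronization.

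2. In Section 4 we give a learning-based estimator whose error bound contains no unevaluated terms. It needs one pure group per community, as in [1], together with well-conditioned parameters and $n\rho\ge\log n$. Its rate improves abruptly when $m\rho$ passes a multiple of $\log m$.

3. In Section 5 we show that every term of this rate is unavoidable, under the restrictions listed in the abstract. We also show that the pure-group assumption cannot simply be dropped.

### 1.1 Related work

*Controllability and centrality:* Gramian-based metrics are standard in network control [2, 3]. Patankar et al. [4] relate average controllability to subgraph centrality. For a fixed graph, Benzi and Klymko [5] show that resolvent-based rankings move from degree to eigenvector centrality as the resolvent parameter varies. Our expansion is a quantitative random-graph counterpart, with the mixture governed by $n\rho^2$. Concentration of other centralities is studied in [6, 7].

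*Coarsened SBMs:* The closest work is [1]. Its measurement model comes from [8], which proves exact recovery of the group compositions in a symmetric SBM when each group is split evenly among the communities it meets. Like [8], we exploit the discreteness of the compositions, but we allow uneven splits and unknown connection probabilities.

*Mixed-membership estimation:* The spectral and vertex-search steps of our algorithm follow Mao, Sarkar and Chakrabarti [9] and Gillis and Vavasis [10]. The first-order eigenvector approximation and the leave-one-out argument are standard; see [11]. Lower bounds for memberships and connection matrices appear in [12, 13]. Our target differs from these, being a random functional of a graph that is not observed. One of our lower bounds uses the Krawtchouk expansion of Poisson-binomial laws [14, 15].

**Notation:** We write $M_i$ for the $i$-th row of $M$ and $\|M\|$ for the spectral norm. The norms $\|M\|_\infty$, $\|M\|_{2,\infty}$, $\|M\|_{\max}$ and $\|M\|_{1,1}$ are the largest absolute row sum, the largest Euclidean row norm, the largest absolute entry and the sum of absolute entries. Matrix inequalities and squares of vectors are entrywise. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top$. We set $\langle y\rangle=y/\|y\|_1$, with $\langle0\rangle$ the uniform probability vector. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the numbers $K,a,\epsilon$ introduced below.

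## 2 Preliminaries and Problem Statement

We use the model and the error metric of [1].

### 2.1 Dynamical systems and controllability

Fix $\epsilon>0$. For a symmetric nonnegative matrix $M$ with spectral radius $\lambda$, let $M_{\rm nom}=M/(\epsilon+\lambda)$ and consider
$$\mathbf x[t+1]=M_{\rm nom}\mathbf x[t]+\mathbf B\mathbf u[t].$$
Average controllability is the trace of the infinite-horizon Gramian. For $\mathbf B=e_v$ it is the $v$-th entry of
$$\theta(M)=\operatorname{diag}\big((I-M_{\rm nom}^2)^{-1}\big).$$

### 2.2 The stochastic block model

The set $[n]$ is partitioned into communities $\mathcal V_1,\dots,\mathcal V_K$ of sizes $nd_1,\dots,nd_K$. The membership matrix is $P\in\{0,1\}^{K\times n}$, and $D=\operatorname{Diag}(d)$. Let $Q=\rho Q_\circ$, where $\rho\in(0,1]$ and $Q_\circ\in[0,1]^{K\times K}$ is symmetric. The symmetric matrix $A$ has independent Bernoulli entries on and above the diagonal, with $\mathbb EA=P^\top QP$.

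**Assumption 1 (Nondegeneracy).** For a constant $a>0$, we have $\min_kd_k\ge a$ and $Q_\circ DQ_\circ\ge a$.

Positivity of $Q_\circ DQ_\circ$ is also needed for the bounds of [1] to be finite.

### 2.3 Fine graph and coarse measurements

Let $\mathcal K_1,\dots,\mathcal K_m$, with $m\ge3$, be fixed disjoint groups of $r$ nodes, called *c-nodes*. Put $W_{iv}=1/r$ for $v\in\mathcal K_i$ and $W_{iv}=0$ otherwise. We observe only $\tilde A=WAW^\top$. Define
$$\Phi=WP^\top,\qquad G=\Phi^\top\Phi/m,\qquad \tilde d=\Phi^\top\mathbf 1/m.$$
Then $\mathbb E\tilde A=\Phi Q\Phi^\top$. Each row of $\Phi$ is a probability vector with entries in $r^{-1}\mathbb Z$. A c-node is *pure* if its row is a standard basis vector. We call $\|\tilde d-d\|_\infty$ the *imbalance*.

### 2.4 Problem statement

Actuating group $i$ through $\mathbf B=\operatorname{Diag}(W_i)$ gives the $i$-th entry of $\theta_{\rm group}=W\theta(A)/r$. The target is the random vector
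$$p=\langle r\theta_{\rm group}-\mathbf 1\rangle=\langle W(\theta(A)-\mathbf 1)\rangle.$$
An estimator $\hat p$ computed from $\tilde A$ has error $\|\hat p-p\|_1$. We bound expected errors. Markov's inequality converts these into bounds with any fixed failure probability, the form used in [1].

## 3 Approximating Group Average Controllability: PROM-based Approach

The error of PROM is $\Delta=\|\langle\theta(\tilde A)-\mathbf 1\rangle-p\|_1$. To describe it we need two deterministic profiles.

Let $\kappa$ be the Perron root of $Q_\circ D$, with positive eigenvector $x$ normalized by $x^\top Dx=1$. Let $\tilde\kappa$ be the Perron root of $\Phi Q_\circ\Phi^\top/m$, with positive eigenvector $y$ normalized by $\|y\|_2^2=m$. Set
$$
\begin{aligned}
g&=(1-w)\,x^2+2\epsilon w\,\kappa^{-3}Q_\circ d,& w&=\frac1{1+n\rho^2},\\
\tilde g&=(1-\tilde w)\,y^2+2\epsilon\tilde w\,\tilde\kappa^{-3}\Phi Q_\circ\tilde d,&\tilde w&=\frac1{1+mr^2\rho^2}.
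\end{aligned}\tag{2}
$$
Each profile combines squared eigenvector centrality with degree.

**Proposition 1 (Concentration of the target).** Under Assumption 1, if $n\rho\ge\log n$, then for every choice of groups
$$\mathbb E\|p-\langle\Phi g\rangle\|_1\lesssim\frac1{\sqrt{nr\rho}}+\frac1{n\rho}.$$

The coverage term of [1] disappears at this step. We bound a remainder summed over all $n$ nodes, and exchangeability within communities then bounds it at each node separately.

**Theorem 1 (Two-sided bound for PROM).** Suppose that Assumption 1 holds, $Q_\circ GQ_\circ\ge a$, and $m\rho\ge\log m$. Let $\mathcal B=\|\langle\Phi g\rangle-\langle\tilde g\rangle\|_1$. Then
$$\mathbb E|\Delta-\mathcal B|\lesssim\frac1{r\sqrt{m\rho}}+\frac1{m\rho}.\tag{3}$$
Moreover $\mathcal B\lesssim\|D-G\|_{\max}+|w-\tilde w|$, and hence
$$\mathbb E\Delta\lesssim\|D-G\|_{\max}+|w-\tilde w|+\frac1{r\sqrt{m\rho}}+\frac1{m\rho}.\tag{4}$$

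Positivity of $Q_\circ GQ_\circ$ is again implicit in [1]. The first term of (4) is one of the two synchronization terms in (1). The other three are dominated by the first two terms of (1). The coverage term and the remaining synchronization term are absent.

By (3), as $m\to\infty$, PROM is consistent if and only if $\mathcal B\to0$. The term $|w-\tilde w|$ reflects a real effect. Suppose that $G=D$, so synchronization and balance are perfect, and that $n\rho^2\to\infty$ while $mr^2\rho^2\to0$. Then $p$ approaches $\langle\Phi x^2\rangle$, whereas PROM approaches $\langle\Phi Q_\circ d\rangle$. For fixed $Q_\circ$ and $d$, PROM is then inconsistent unless $x^2$ is proportional to $Q_\circ d$.

## 4 Approximating Group Average Controllability: Learning-based Approach

Proposition 1 suggests estimating $\Phi$, $Q$ and $d$ and substituting them into (2).

**Assumption 2 (Pure c-nodes and conditioning).** Every community has at least one pure c-node. The smallest singular values of $Q_\circ$ and $G$ are at least $a$.

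The first part is Assumption 2 of [1]. The second part lets us bound the estimation errors that [1] leaves open.

**Algorithm 1.** *Input:* $\tilde A,K,n,r,\epsilon$.

1. Let $V\in\mathbb R^{m\times K}$ contain orthonormal eigenvectors for the $K$ eigenvalues of $\tilde A$ of largest modulus. Set $Y=\tilde AV$.
2. Run successive projection on a copy of $Y$: $K$ times, select a row of largest Euclidean norm and project all rows onto its orthogonal complement. Let $\mathcal J$ be the selected indices.
3. Let $\hat\Phi_i$ be a probability vector with entries in $r^{-1}\mathbb Z$ that is nearest to $Y_iY_{\mathcal J}^{-1}$ in Euclidean norm.
4. Set $\hat d=\hat\Phi^\top\mathbf 1/m$ and $\hat Q=\hat\Phi^+\tilde A(\hat\Phi^+)^\top$, where $^+$ is the pseudoinverse. Clip the entries of $\hat Q$ to $[0,1]$.
5. Compute $\hat g\in\mathbb R^K$ in one of two ways.
   - (a) *Closed form.* Let $\hat D=\operatorname{Diag}(\hat d)$, and let $(\hat\kappa,\hat x)$ be the Perron pair of $\hat Q\hat D$ with $\hat x^\top\hat D\hat x=1$. Set $\hat g=\hat x^2+2\epsilon\,\hat Q\hat d/(n\hat\kappa^3)$.
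   - (b) *Surrogate graph.* Draw one $n$-node SBM $A^*$ with matrix $\hat Q$ and community sizes within $1$ of $n\hat d_k$. Let $\hat g_k$ be the mean of $\theta(A^*)-\mathbf 1$ over community $k$.
6. Return $\hat p=\langle\hat\Phi\hat g\rangle$. If a step is undefined, return the uniform vector.

The main differences from [1] are the rounding in step 3 and the profile in step 5. The latter accounts for the fluctuations of $A$, which the expected dynamics omit.

For $b>0$ and $\beta\ge0$, define
$$
\Psi_b=\min\left\{1,\ \beta+\frac1{\sqrt{nr\rho}}+\frac1{mr\sqrt\rho}+\mathbb 1\{m\rho\le b\log m\}\sqrt{\frac{\log m}{mr^2\rho}}\right\}.
$$

**Theorem 2 ($\ell_1$ error of the learning-based estimator).** There is a constant $C_0$ such that the following holds under Assumptions 1 and 2 whenever the imbalance is at most $\beta$.

(a) If $n\rho\ge\log n$, the closed-form version satisfies $\mathbb E\|\hat p-p\|_1\lesssim\Psi_{C_0}+1/(n\rho)$.

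(b) If $n\rho^2\ge1$, the surrogate version satisfies $\mathbb E\|\hat p-p\|_1\lesssim\Psi_{C_0}$.

The extra term in (a) is redundant when $r\le n\rho$, and in particular when $m\rho\ge1$. The density condition in (b) is weaker than the standing assumption $\rho\sqrt n\to\infty$ of [1]. Unlike (4), these bounds can vanish when all but $K$ of the c-nodes are mixed.

## 5 Approximating Group Average Controllability: Fundamental Limits

Fix $n,m,r,\rho,\beta$. Let $\mathcal M$ be the class of models $(Q_\circ,P,W)$ that satisfy Assumptions 1 and 2 and have imbalance at most $\beta$. Define
$$\mathcal R=\inf_{\hat p}\sup_{\mathcal M}\mathbb E\|\hat p-p\|_1,$$
where the infimum is over all, possibly randomized, functions of $\tilde A$.

**Theorem 3 (Minimax lower bound).** Let $K\ge2$, and let $a$ be sufficiently small in terms of $K$. There are constants $c_0,C_1>0$ with the following property. Suppose that

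- $K$ divides $m$ and $n$, $mr\le n/2$, and $\min\{m,n\rho^2\}\ge C_1$;
- either $m\rho>c_0\log m$ or $r\ge\log m$.

Then $\mathcal R\gtrsim\Psi_{c_0}$.

We may take $c_0\le C_0$. Under these hypotheses, Theorems 2 and 3 give
$$
\mathcal R\asymp
\begin{cases}
\min\left\{1,\ \beta+\dfrac1{\sqrt{nr\rho}}+\dfrac1{mr\sqrt\rho}\right\},& m\rho>C_0\log m,\\[3mm]
\min\left\{1,\ \beta+\sqrt{\dfrac{\log m}{mr^2\rho}}\right\},& m\rho\le c_0\log m.
\end{cases}
$$
In particular, along sequences satisfying the hypotheses with $m\to\infty$ and $r\ge\log m$, uniformly consistent estimation is possible if and only if $\beta\to0$ and $mr^2\rho/\log m\to\infty$.

Each term has its own cause. The term $\beta$ comes from the unknown composition of the unmeasured nodes, and $(nr\rho)^{-1/2}$ from the edges leading to them. The term $(mr\sqrt\rho)^{-1}$ is the cost of estimating $Q$. The logarithmic term is the cost of finding a single pure c-node among many nearly pure ones.

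**Proposition 2 (Pure c-nodes cannot be dropped).** Let $K=3$, $6\mid r$, $4\mid m$ and $12\mid n$, and let $n\rho^2$ be sufficiently large. For small $a$, there are two models of zero imbalance that satisfy Assumption 1 and the conditioning part of Assumption 2, such that every estimator has expected error $\gtrsim1$ under one of them.

## 6 Conclusion and Future Work

Accurate estimation of group average controllability does not require measuring a large fraction of the network. Under the stated conditions, we identified the bias of PROM and gave a learning-based estimator that attains the minimax rate. We have not determined that rate for $c_0\log m<m\rho\le C_0\log m$, for $r<\log m$ below this window, or for bounded $n\rho^2$. Growing $K$ and other Gramian metrics are also left open.

## A Appendix

All errors are at most $2$. In proving upper bounds we may therefore assume that $m\rho$ (Theorem 1) or $n\rho$ (Proposition 1 and Theorem 2) exceeds a large constant. For Theorem 2(b), note that bounded $n\rho$ forces bounded $n$. The same convention applies to $s$ in Lemmas 1, 3 and 4.

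**Useful facts.** We use the Weyl, Davis–Kahan, Efron–Stein, Pinsker and (matrix) Bernstein inequalities, and the following.

**(F1)** For $z'\ne0$, the triangle inequality gives $\|\langle z\rangle-\langle z'\rangle\|_1\le2\|z-z'\|_1/\|z'\|_1$.

**(F2)** Call a symmetric $N\times N$ matrix $\bar M$ *regular* if $0\le\bar M\le C\rho$ and $\bar M^2\ge cN\rho^2$. All entries of $\bar M^2$ are then $\asymp N\rho^2$. So the Perron root of $\bar M$ is $\asymp N\rho$, and its unit Perron vector has entries $\asymp N^{-1/2}$. Hopf's inequality [16] states that a matrix with entries in $[\mu,\mu']\subset(0,\infty)$ has $|\lambda_j|\le\frac{\mu'-\mu}{\mu'+\mu}\lambda_1$ for $j\ge2$. Applied to $\bar M^2$, it shows that the other eigenvalues of $\bar M$ have modulus at most $1-c'$ times the Perron root.

Under Assumption 1, $\mathbb EA$ is regular and $Q_\circ d\ge a$, so the entries of $g$ are $\asymp1$. The same holds for $\mathbb E\tilde A$ and $\tilde g$ when $Q_\circ GQ_\circ\ge a$.

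**(F3)** [17, Theorem 5.2] If a graph on $N$ nodes has independent edges of probability at most $\rho$, and $N\rho\ge\log N$, then its centered adjacency matrix has norm at most $C\sqrt{N\rho}$ with probability at least $1-N^{-3}$. Loops change the norm by at most $1$.

**(F4)** For fixed vectors $f,f'$, we have $\operatorname{Var}(f^\top\tilde Af')\le2\rho r^{-2}\|f\|_2^2\|f'\|_2^2$. This follows from independence and $WW^\top=I/r$.

**(F5)** Under Assumption 1, let $Q',G'$ be nonnegative and within a sufficiently small distance $\delta$ of $Q_\circ,D$. Then the Perron pair $(\kappa',x')$ of $Q'G'$, normalized by $x'^\top G'x'=1$, is within $O(\delta)$ of $(\kappa,x)$. Indeed, $(Q_\circ D)^2\ge a^2$, so the Perron root is simple and the pair is locally smooth. The permitted $(Q_\circ,D)$ form a compact set, which gives uniformity.

**(F6)** [10, Theorem 3] Let $Y=\Phi Z+N$, where $\Phi$ is row-stochastic and contains every standard basis vector as a row, and the singular values of $Z\in\mathbb R^{K\times K}$ are $\asymp1$. If $\|N\|_{2,\infty}$ is below a small constant, successive projection returns $\mathcal J$ with $\|Y_{\mathcal J}-Z\|_{2,\infty}\lesssim\|N\|_{2,\infty}$, after reordering.

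### A.1 Lemma and Proof: Expansion of the controllability vector

**Lemma 1.** Suppose that $Q_\circ GQ_\circ\ge a$ and $s=m\rho\ge\log m$. Write $M=\tilde A$, $\bar M=\mathbb EM$, $E=M-\bar M$ and $\bar\lambda=s\tilde\kappa$. Define
$$
h=\frac{2\epsilon m(1-\tilde w)}{\bar\lambda}(\theta(M)-\mathbf 1),\qquad T_i=\frac{2\epsilon m(1-\tilde w)}{\bar\lambda^3}[M^2]_{ii},
$$
$$
L_i=\frac{2(1-\tilde w)}{\bar\lambda}y_i(Ey)_i+T_i-\mathbb ET_i,\qquad R=h-\tilde g-L.
$$
Let $\mathcal E=\{\|E\|\le C\sqrt s\}$. Then
$$\mathbb P(\mathcal E^c)\le m^{-3},\qquad \mathbb EL_i^2\lesssim\frac1{r^2s},\qquad \mathbb E\big[\|R\|_1\mathbb 1_{\mathcal E}\big]\lesssim\frac ms.$$

*Proof.* Since $mr\rho\ge r\log m\ge\log(mr)$, (F3) applies to the subgraph on the measured nodes. With $\|W\|^2=1/r$, this gives the first claim.

*Moments.* For $j\ne i$ we have $\operatorname{Var}M_{ij}=r^{-2}(\bar M_{ij}+O(\rho^2))$, and $\operatorname{Var}M_{ii}\le2\rho/r^2$. Hence
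$$\mathbb E[M^2]_{ii}=sr^{-2}\Phi_iQ_\circ\tilde d+O(m\rho^2).$$
Using $(1-\tilde w)/(mr^2\rho^2)=\tilde w$, we obtain
$$\mathbb ET_i=2\epsilon\tilde w\tilde\kappa^{-3}\Phi_iQ_\circ\tilde d+O(1/s).\tag{5}$$
Next, $\mathbb E(r^2E_{ij})^4\lesssim r^2\rho+r^4\rho^2$, so
$$\operatorname{Var}(M_{ij}^2)\lesssim\rho^2\,\mathbb EE_{ij}^2+\mathbb EE_{ij}^4\lesssim\rho r^{-2}(\rho+r^{-2})^2.$$
The entries of a row are independent. Therefore
$$\sqrt{\operatorname{Var}T_i}\lesssim\frac{1-\tilde w}{r\sqrt s}\Big(\frac1s+\frac1{mr^2\rho^2}\Big)\lesssim\frac1{r\sqrt s}.$$
Together with (F4), this proves the second claim. It also gives $\mathbb E\bar T^2\lesssim1$ for $\bar T=m^{-1}\sum_iT_i$.

*The Perron pair.* Let $\bar u=y/\sqrt m$ and $\zeta=1+\|\bar ME\bar u\|_2/\bar\lambda$. Applying (F4) to each row of $\bar M$ gives $\mathbb E\zeta^2\lesssim1$. Also $|\bar u^\top E\bar u|\le\zeta$.

Work on $\mathcal E$, where $\zeta\lesssim\sqrt s$. The vector $u'=\bar u+E\bar u/\bar\lambda$ satisfies
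$$\|u'\|_2=1+O(\zeta/s),\qquad\|(M-\bar\lambda I)u'\|_2=\|\bar ME\bar u+E^2\bar u\|_2/\bar\lambda\lesssim\zeta.$$
Let $(\lambda,u)$ be the top eigenpair of $M$. By (F2) and Weyl's inequality, all other eigenvalues have modulus at most $(1-c)\min\{\lambda,\bar\lambda\}$. Expanding $u'$ in the eigenbasis of $M$, and choosing the sign of $u$, gives $|\lambda-\bar\lambda|\lesssim\zeta$ and $\|u-u'\|_2\lesssim\zeta/s$. Since $\|E\bar u/\bar\lambda\|_2^2\lesssim1/s$, it follows that
$$\sum_i\big|mu_i^2-y_i^2-2y_i(Ey)_i/\bar\lambda\big|\lesssim m\zeta/s.\tag{6}$$

*The remainder.* Put $z=\lambda+\epsilon$. Applying $\frac{t^2}{z^2-t^2}=\frac{t^2}{z^2}+\frac{t^4}{z^2(z^2-t^2)}$ to each eigenvalue gives
$$\theta_i(M)-1=\frac{[M^2]_{ii}}{z^2}+\frac{\lambda^4}{z^2\epsilon(2\lambda+\epsilon)}u_i^2+b_i,\qquad b_i\ge0,$$
where $b_i$ collects the second summand over the non-Perron eigenvalues. Since $\bar M$ has rank at most $K$, all but $K$ eigenvalues of $M$ have modulus at most $\|E\|$. Hence
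$$\sum_ib_i\lesssim s^{-4}\sum_{j\ge2}\lambda_j^4\lesssim1+s^{-3}\operatorname{tr}M^2,\qquad\text{so}\qquad(1-\tilde w)\sum_ib_i\lesssim1+\bar T.$$
The coefficient of $u_i^2$ is $\frac{\bar\lambda}{2\epsilon}(1+O(\zeta/s))$, and $z^{-2}=\bar\lambda^{-2}(1+O(\zeta/s))$. Combining these facts with (5) and (6) gives $\|R\|_1\lesssim m\zeta(1+\bar T)/s$ on $\mathcal E$. Cauchy–Schwarz proves the third claim. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Apply Lemma 1 with $n$ singleton groups, so that $M=A$ and $G=D$. **From here on, $s=n\rho$, and $h,L,R,\mathcal E$ refer to this application.** Since $[A^2]_{vv}=\sum_{v'}A_{vv'}$, we have
$$h=P^\top g+L+R,\qquad L_v=\sum_{v'}c_{vv'}(A_{vv'}-\mathbb EA_{vv'}).\tag{7}$$
For $v\in\mathcal V_k$ and $v'\in\mathcal V_l$ the coefficient is
$$c_{vv'}=\frac2{s\kappa}\big[(1-w)x_kx_l+\epsilon w/\kappa^2\big]\asymp\frac1s.$$
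Permuting nodes within a community preserves the law of $A$ and the event $\mathcal E$, and permutes the entries of $R$. Each community has at least $an$ nodes, so Lemma 1 yields
$$\mathbb E\big[|R_v|\mathbb 1_{\mathcal E}\big]\lesssim1/s\quad\text{for every }v.\tag{8}$$
Each edge occurs in at most two of the $L_v$. Hence
$$\mathbb E(WL)_i^2\lesssim\frac1{rs},\qquad\mathbb E(\mathbf 1^\top WL)^2\lesssim\frac m{rs}.\tag{9}$$
Now $p=\langle\Phi g+WL+WR\rangle$ and $\|\Phi g\|_1\asymp m$. Apply (F1) on $\mathcal E$, and the bound $2$ on $\mathcal E^c$. ∎

*Proof of Theorem 1.* Lemma 1 for the coarse graph and (F1) give
$$\mathbb E\|\langle\theta(\tilde A)-\mathbf 1\rangle-\langle\tilde g\rangle\|_1\lesssim\frac1{r\sqrt{m\rho}}+\frac1{m\rho}.$$
Since $n\ge m\ge3$, the hypothesis implies $n\rho\ge\log n$. Since $n\ge mr$, the bound of Proposition 1 is no larger than the one above. The triangle inequality proves (3).

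Let $\delta=\|D-G\|_{\max}$, which we may assume is small. By (F5), $\tilde\kappa=\kappa+O(\delta)$ and $y=\Phi x'$ with $x'=x+O(\delta)$, where $x'$ is the Perron vector of $Q_\circ G$. Also $\tilde d=G\mathbf 1=d+O(\delta)$. Finally,
$$\frac1m\sum_i\big|\Phi_ix^2-(\Phi_ix)^2\big|=\frac12\sum_{k\ne l}G_{kl}(x_k-x_l)^2\lesssim\delta.$$
Thus $\|\Phi g-\tilde g\|_1\lesssim m(\delta+|w-\tilde w|)$, and (F1) bounds $\mathcal B$. ∎

### A.3 Lemma and Proof: Recovery of the coarse memberships

Let $\nu=mr^2\rho$. Let $X=\|\hat\Phi-\Phi\|_{\max}$ under the best relabeling of the communities. Set $X=1$ instead if $\hat\Phi$ is undefined or $\|\tilde A\|>2m\rho$.

**Lemma 2.** Under Assumption 2, $\mathbb P(X\ge t)\le Cme^{-c\nu t^2}$ for all $t>0$. Consequently $\mathbb EX\lesssim\sqrt{\log m/\nu}$. If $m\rho>C_0\log m$, then $\mathbb EX\lesssim1/(mr)$.

*Proof.* In this proof, let $M=\tilde A/(m\rho)=\bar M+E$ with $\bar M=\Phi Q_\circ\Phi^\top/m$. The $K$ nonzero singular values of $\bar M$ lie in $[a^2,1]$, and $\|\bar M\|_{2,\infty}\le m^{-1/2}$.

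Obtain $M^{(i)}$ from $M$ by setting row and column $i$ of $E$ to zero. Let $V^{(i)}$ contain its $K$ leading eigenvectors, ordered by modulus. This matrix is independent of $E_i$.

The matrix $E$ is a sum of independent centered single-edge matrices of norm at most $2/\nu$. We have $\operatorname{Var}E_{ij}\le2/(m\nu)$ and $\|\mathbb EE^2\|\le2/\nu$. Let $\xi>0$ be below a small constant. By the matrix and scalar Bernstein inequalities [18], with probability at least $1-Cme^{-c\nu\xi^2}$,
$$\|E\|\le\xi,\qquad\|E_iV^{(i)}\|_2\lesssim\xi m^{-1/2}+\xi^2\|V^{(i)}\|_{2,\infty}\quad\text{for all }i.$$

On this event put $\mu=\|V\|_{2,\infty}$ and $\omega_i=\|VV^\top-V^{(i)}V^{(i)\top}\|$, so that $\|V^{(i)}\|_{2,\infty}\le\mu+\omega_i$. The Davis–Kahan inequality gives
$$\omega_i\lesssim\|(M-M^{(i)})V^{(i)}\|\le\|E_iV^{(i)}\|_2+\xi\|V^{(i)}\|_{2,\infty}\lesssim\xi(m^{-1/2}+\mu+\omega_i).$$
Absorbing $\omega_i$ on the left, we obtain
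$$\|E_iV\|_2\le\|E_iV^{(i)}\|_2+\xi\omega_i\lesssim\xi(m^{-1/2}+\mu).$$
The eigenvector equation now gives $\mu\lesssim m^{-1/2}+\xi\mu$. Hence $\mu\lesssim m^{-1/2}$ and $\|EV\|_{2,\infty}\lesssim\xi m^{-1/2}$.

Steps 2 and 3 are unaffected by rescaling $Y$. We may therefore take
$$Y=\sqrt m\,MV=\Phi Z+\sqrt m\,EV,\qquad Z=Q_\circ\Phi^\top V/\sqrt m.$$
The singular values of $\Phi Z/\sqrt m=MV-EV$ lie in $[a^2-2\xi,1]$, so those of $Z$ are $\asymp1$. By (F6), $\|YY_{\mathcal J}^{-1}-\Phi\|_{2,\infty}\lesssim\xi$. The true row $\Phi_i$ is a candidate in step 3, so rounding at most doubles this error. Thus $X\lesssim\xi$. Since $X\le1$ always, the tail bound follows for all $t$ after adjusting constants.

Integrating the tail gives the first bound on $\mathbb EX$. For the second, $rX$ is an integer, so
$$\mathbb EX=\frac1r\sum_{j\ge1}\mathbb P(X\ge j/r)\le\frac{Cm}r\sum_{j\ge1}e^{-cm\rho j^2}\lesssim\frac1{mr}$$
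when $C_0$ is large. ∎

### A.4 Lemmas and Proofs: Sensitivity to edges and exact centering

This subsection removes the term $1/(n\rho)$ from Proposition 1 by changing the centering. Assume $n\rho^2\ge1$, that is, $s^2\ge n$.

Call a symmetric $M\in[0,1]^{n\times n}$ *admissible* if $\|M\|_\infty\le Cs$ and $\|M-\bar M\|\le C\sqrt s$ for some regular $\bar M$.

**Lemma 3.** For admissible $M$ and $M'$,
$$\|\theta(M)-\mathbf 1\|_\infty\lesssim\rho,\qquad\|\theta(M)-\theta(M')\|_1\lesssim\|M-M'\|_{1,1}/n.$$

*Proof.* Write $E=M-\bar M$. From $M^2=M\bar M+\bar ME+E^2$ and $\|\bar M\|_{2,\infty}\lesssim s/\sqrt n$, we get
$$\|M^2\|_{2,\infty}\lesssim s^2/\sqrt n+s\lesssim s^2/\sqrt n.$$
Hence the Perron pair $(\lambda,u)$ of $M$ satisfies $\|u\|_\infty\lesssim n^{-1/2}$.

Put $z=\lambda+\epsilon$ and $\Gamma=(M-\lambda uu^\top)/z$. By (F2), $\|\Gamma\|\le q$ for a constant $q\in[1/2,1)$. Directly, $\|\Gamma\|_\infty\lesssim1$ and $\|\Gamma\|_{\max}\lesssim1/s$. For $j\ge2$, use $\Gamma^j=z^{-2}M^2(I-uu^\top)\Gamma^{j-2}$ and $\|\cdot\|_\infty\le\sqrt n\|\cdot\|_{2,\infty}$. This gives
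$$\|\Gamma^j\|_\infty\lesssim q^j\quad(j\ge0),\qquad\|\Gamma^j\|_{\max}\le\|\Gamma^{j-1}\|_\infty\|\Gamma\|_{\max}\lesssim q^j/s\quad(j\ge1).\tag{10}$$
With $\varphi(\lambda)=\lambda^2/(\epsilon(2\lambda+\epsilon))$, we have
$$\theta(M)-\mathbf 1=\varphi(\lambda)u^2+\sum_{j\ge1}\operatorname{diag}(\Gamma^{2j}).\tag{11}$$
Its entries are $O(s/n+1/s)=O(\rho)$, which is the first claim.

The segment from $M$ to $M'$ is admissible after halving the constant $c$ in (F2), because $((1-t)\bar M+t\bar M')^2\ge(1-t)^2\bar M^2+t^2\bar M'^2$. Differentiate along it, with $F=M'-M$ and $f=\|F\|_{1,1}$. We have
$$|\dot\lambda|=|u^\top Fu|\lesssim f/n,\qquad\dot u=(\lambda I-z\Gamma)^{-1}(Fu-\dot\lambda u).$$
Since $z/\lambda$ is close to $1$, (10) and symmetry show that the inverse has $\ell_1\to\ell_1$ norm $O(1/s)$. So $\|\dot u\|_1\lesssim f/(s\sqrt n)$. As $\varphi\lesssim s$ and $|\varphi'|\lesssim1$, the first term of (11) has derivative of $\ell_1$ norm $O(f/n)$.

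The same bounds, with $\|u\|_1\le\sqrt n$ and $\|\Gamma\|_{1,1}\lesssim n$, give $\|\dot\Gamma\|_{1,1}\lesssim f/s$. For $i\ge0$ and $j\ge1$,
$$\|\operatorname{diag}(\Gamma^i\dot\Gamma\Gamma^j)\|_1\le\|\Gamma^i\|_\infty\|\dot\Gamma\|_{1,1}\|\Gamma^j\|_{\max}\lesssim q^{i+j}f/s^2.$$
Up to transposition, every term in the derivative of the series in (11) has this form. Their sum is $O(f/s^2)=O(f/n)$. ∎

Let $\mathcal E'=\mathcal E\cap\{\|A\|_\infty\le Cs\}$. By Bernstein's inequality it has probability $1-O(n^{-3})$, and $A$ is admissible on it. Recall that $h=c_n(\theta(A)-\mathbf 1)$ with $c_n=2\epsilon(1-w)/(\rho\kappa)\asymp1/\rho$. Let $\bar h_k$ be the mean of $h$ over $\mathcal V_k$, and define $\gamma=\mathbb E[\bar h\mathbb 1_{\mathcal E'}]$. For fixed $n$ and $\rho$, the vector $\gamma$ depends only on $(Q_\circ,d)$.

**Lemma 4.** Under Assumption 1 and $n\rho^2\ge1$,
$$\|\gamma-g\|_\infty\lesssim s^{-1/2},\qquad\mathbb E\big[\|\bar h-\gamma\|_\infty\mathbb 1_{\mathcal E'}\big]\lesssim(ns)^{-1/2},\qquad\mathbb E\|p-\langle\Phi\gamma\rangle\|_1\lesssim(rs)^{-1/2}.$$

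*Proof.* The first bound follows from (7), (8) and $\mathbb EL_v^2\lesssim1/s$.

By Lemma 3, on admissible matrices $\bar h_k$ is bounded and $O(1/(n^2\rho))$-Lipschitz for $\|\cdot\|_{1,1}$. Extend it to all matrices with the same bound and Lipschitz constant. Resampling an edge changes that edge with probability at most $2\rho$. By Efron–Stein, the extension has variance $O(n^2\rho/(n^2\rho)^2)=O(1/(ns))$. Its mean is $\gamma_k+O(n^{-3})$. This proves the second bound.

For $v\in\mathcal V_k$, the quantity $h_v-g_k=L_v+R_v$ is bounded on $\mathcal E'$. Considering which of $|L_v|$ and $|R_v|$ is larger shows that $(h_v-g_k)^2\lesssim L_v^2+|R_v|$ there. Hence $U_v=(h_v-\bar h_k)\mathbb 1_{\mathcal E'}$ satisfies $\mathbb EU_v^2\lesssim1/s$.

Within $\mathcal V_k$ the $U_v$ are exchangeable and sum to zero, so $\mathbb EU_vU_{v'}\le0$ for $v\ne v'$. Therefore
$$\mathbb E\Big(\frac1r\sum_{v\in\mathcal K_i\cap\mathcal V_k}U_v\Big)^2\lesssim\frac1{rs}.$$
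Summing over $k$ and using the second bound gives $\mathbb E[|(Wh)_i-\Phi_i\gamma|\mathbb 1_{\mathcal E'}]\lesssim(rs)^{-1/2}$. Now apply (F1). ∎

### A.5 Proof of Theorem 2

With the relabeling of Lemma 2, let
$$\delta=\min\{1,\ X+\|\hat Q-Q\|_{\max}/\rho+\|\hat d-d\|_\infty\},$$
taken to be $1$ if the estimates are undefined. We have $\|\hat d-d\|_\infty\le X+\beta$.

If $X$ is below a small constant, then $\|\hat\Phi^+-\Phi^+\|\lesssim X/\sqrt m$ and $\|\tilde A\|\le2m\rho$. Clipping does not increase the error, so
$$\|\hat Q-Q\|_{\max}\lesssim\rho X+\|\Phi^+(\tilde A-\mathbb E\tilde A)(\Phi^+)^\top\|_{\max}.$$
By (F4) and $\|\Phi^+\|\le(am)^{-1/2}$, the last term has expectation $O(\sqrt\rho/(mr))$. Lemma 2 now gives $\mathbb E\delta\lesssim\Psi_{C_0}$. When $\delta$ exceeds a small constant, the error is trivially $O(\delta)$. It remains to treat small $\delta$.

(a) Applying (F5) to $(\hat Q/\rho,\hat D)$, and using $(1-w)/(n\rho^2)=w$, gives $(1-w)\hat g=g+O(\delta)$. By (F1), $\|\hat p-\langle\Phi g\rangle\|_1\lesssim\delta$. Proposition 1 completes the proof.

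(b) Condition on $\tilde A$ and put $\delta'=\delta+1/n$. Number the nodes of $A^*$ so that its community labels differ from the true ones at $O(n\delta')$ nodes. Couple $A^*$ entry by entry with a fresh copy $A'$ of the true SBM, so that
$$\mathbb E\|A^*-A'\|_{1,1}=\|\mathbb EA^*-\mathbb EA'\|_{1,1}\lesssim n^2\rho\,\delta'.$$
Both means are regular. With probability $1-O(n^{-3})$, the matrix $A^*$ is admissible and $A'$ satisfies $\mathcal E'$. On that event, the two parts of Lemma 3 give
$$\|c_n\hat g-\bar h(A')\|_\infty\lesssim\delta'+\|A^*-A'\|_{1,1}/(n^2\rho).$$
By the second bound of Lemma 4 and (F1), the conditional expectation of $\|\hat p-\langle\Phi\gamma\rangle\|_1$ is $O(\delta+(ns)^{-1/2})$. The third bound of Lemma 4 completes the proof. ∎

### A.6 Proof of Theorem 3

We need a binomial approximation of the type proved in [14, 15]. A short proof is included.

**Lemma 5.** Consider $N$ independent Bernoulli variables with means $q+\delta_i$, where $q\in(0,1)$ and $\sum_i\delta_i=0$. Suppose that $\sigma=e\sum_i\delta_i^2/(Nq(1-q))\le1/2$. Then the $\chi^2$ divergence of their sum from $\mathrm{Bin}(N,q)$ is at most $2\sigma^2$.

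*Proof.* Relative to independent Bernoulli$(q)$ variables $X_i$, the likelihood ratio is
$$\prod_i\Big(1+\frac{\delta_i(X_i-q)}{q(1-q)}\Big).$$
Averaging over permutations leaves the law of the sum unchanged. By orthogonality, the averaged law has divergence
$$\sum_{j\ge2}\frac{S_j^2}{\binom Nj\,(q(1-q))^j},$$
where $S_j$ is the $j$-th elementary symmetric polynomial of the $\delta_i$. For complex $z$, we have $|\prod_i(1+z\delta_i)|\le\exp(|z|^2\sum_i\delta_i^2/2)$. Cauchy's estimate gives $S_j^2\le(e\sum_i\delta_i^2/j)^j$. Since $\binom Nj\ge(N/j)^j$, the $j$-th term is at most $\sigma^j$. ∎

We choose a small constant $\eta$, then set $c_0=(\eta/K)^2$, and finally choose $C_1$ large.

**Step 1: Reduction to testing.** For each model put $\pi=\langle\gamma\rangle$, and call $\langle\Phi\pi\rangle$ its *center*. By (2) and Lemma 4,
$$\pi=\langle x^2\rangle+O(w+s^{-1/2}).\tag{12}$$
The error here is as small as we wish when $C_1$ is large.

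Suppose that one model and a mixture of other models give laws of $\tilde A$ within total variation $1/2$. Suppose also that the center of the first is at $\ell_1$ distance at least $t$ from every center in the mixture. Testing whether $\hat p$ lies within $t/2$ of the first center, and using Lemma 4, gives
$$\mathcal R\ge t/8-C(rs)^{-1/2}.\tag{13}$$

The separations we need can be much smaller than the error in (12). We therefore apply (12) only at the ends of a long chain of models, and then select one link of the chain.

**Step 2: A chain of models.** Let $d=\mathbf 1/K$, $\tau=\sqrt{K/2}\,(e_1-e_2)$ and $\alpha_0=1/(16K)$. For $\alpha\in[\alpha_0,4\alpha_0]$, take $Q_\circ$ to be
$$Q_\alpha=\tfrac12\big[J+\alpha(\tau\mathbf 1^\top+\mathbf 1\tau^\top)+2\alpha^2(KI-J)\big].$$
Its entries lie in $[1/4,3/4]$. On the span of $\mathbf 1$ and $\tau$ it acts as $\frac K2\begin{pmatrix}1&\alpha\\\alpha&2\alpha^2\end{pmatrix}$, and on the orthogonal complement as $K\alpha^2I$. It is therefore uniformly nonsingular.

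The Perron vector is $x=\mathbf 1\cos\vartheta+\tau\sin\vartheta$ with $\tan2\vartheta=2\alpha/(1-2\alpha^2)$. Since $\sum_k\tau_k=\sum_k\tau_k^3=0$,
$$\tau^\top\langle x^2\rangle=\sin2\vartheta=\frac{2\alpha}{\sqrt{1+4\alpha^4}}=:F(\alpha).$$
On our interval, $F$ is strictly increasing and $F(\alpha)/\alpha$ is strictly decreasing.

For $0<t\le1/2$, let $S=(1-t)I+tJ/K$ and $\alpha_j=\alpha_0(1-t)^{-j}$. Then
$$SQ_{\alpha_{j+1}}S=Q_{\alpha_j}.\tag{14}$$
Let $\ell\le2/t$ be the first index with $\alpha_\ell\ge2\alpha_0$, and let $\pi_j$ be the vector $\pi$ for $Q_{\alpha_j}$. We have $\tau^\top S^\ell=(\alpha_0/\alpha_\ell)\tau^\top$. So (12) and the two monotonicity properties give
$$\|\pi_0-\pi_\ell\|_1\gtrsim1,\qquad\|\pi_0-S^\ell\pi_\ell\|_1\gtrsim1.$$
The matrix $S$ is an $\ell_1$ contraction. Telescoping therefore gives
$$\max_{j<\ell}\|\pi_j-\pi_{j+1}\|_1\gtrsim t,\qquad\max_{j<\ell}\|\pi_j-S\pi_{j+1}\|_1\gtrsim t.\tag{15}$$
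Let $\Phi_0$ have $m/K$ pure rows for each community. For probability vectors $\pi,\pi'$, we have $\|\langle\Phi_0\pi\rangle-\langle\Phi_0\pi'\rangle\|_1=\|\pi-\pi'\|_1$. The models $(Q_\alpha,\Phi_0)$ belong to $\mathcal M$ for small $a$.

**Step 3: Unobserved edges.** Suppose that $m\rho>c_0\log m$, and use the model $(Q_{\alpha_0},\Phi_0)$. Let $Z=\|\Phi_0g\|_1\asymp m$. Since $\|p-Wh/Z\|_1=|Z-\mathbf 1^\top Wh|/Z$, equations (7)–(9) give
$$\mathbb E\|p-(\Phi_0g+WL)/Z\|_1\lesssim\frac1{\sqrt{mrs}}+\frac1s\le\frac1{\sqrt{rs}}\Big(\frac1{\sqrt m}+\frac1{\sqrt{m\rho}}\Big).\tag{16}$$
The event $\mathcal E^c$ contributes $O(1/n)$ by Cauchy–Schwarz.

Resample all edges between measured and unmeasured nodes, obtaining $p'$ and $L'$. This leaves $\tilde A$ unchanged, so $2\mathcal R\ge\mathbb E\|p-p'\|_1$.

The variable $(WL-WL')_i$ is a sum of between $rn/2$ and $rn$ independent centered terms. Each is $O(1/(rs))$ and has variance $\asymp\rho/(rs)^2$. Its second moment is thus $\asymp1/(rs)$, and its fourth moment is $O(1/(rs)^2)$. Hölder's inequality gives $\mathbb E|(WL-WL')_i|\gtrsim(rs)^{-1/2}$. For large $C_1$ this dominates (16), and so
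$$\mathcal R\gtrsim(rs)^{-1/2}.\tag{17}$$

**Step 4: Hidden pure c-nodes.** Suppose instead that $m\rho\le c_0\log m$, so $r\ge\log m$. Let $t$ be the largest multiple of $K/r$ not exceeding
$$t_*=\eta\min\{1,\sqrt{\log m/\nu}\}.$$
Our choices of $c_0$ and $C_1$ give $t_*\ge K/r$, so $t\ge t_*/2$. Take $j$ attaining the second maximum in (15). The null model is $(Q_{\alpha_j},\Phi_0)$.

For the alternative, form a set $H$ by choosing one c-node uniformly and independently from each of the $K$ classes of $\Phi_0$. Let $\Phi_H$ agree with $\Phi_0$ on the rows in $H$, and with $\Phi_0S$ elsewhere. Its entries lie in $r^{-1}\mathbb Z$, its column means equal $1/K$, and its matrix $G$ is well conditioned. Thus $(Q_{\alpha_{j+1}},\Phi_H)$ belongs to $\mathcal M$. Its center is within $O(t/m)$ of $\langle\Phi_0S\pi_{j+1}\rangle$, and so is at distance $\gtrsim t$ from the null center.

To bound total variation, note that $\tilde A$ is a function of three kinds of independent counts:

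- edges between two groups, with $r^2$ trials;
- non-loop edges within a group, with $\binom r2$ trials;
- loops within a group, with $r$ trials.

Under the null, count $\iota$ is $\mathrm{Bin}(N_\iota,q_\iota)$ with $q_\iota\in[\rho/4,3\rho/4]$. Given $H$, all but an $O(t)$ fraction of its trials share one success probability. Lemma 5 therefore applies with $\sigma\lesssim\rho t$. Replace every count by the binomial of the same mean. By additivity of Kullback–Leibler divergence and Pinsker's inequality, this costs total variation
$$O(m\rho t)=O\big(\eta\sqrt{m\rho\log m}/r\big)=O(\eta).$$

Write the resulting success probabilities as $q_\iota+\delta_\iota(H)$. In all cases $|\delta_\iota(H)|\lesssim\rho t$. By (14), $\delta_\iota(H)=0$ for a count between two groups outside $H$. For a group outside $H$ with composition $\phi$, the non-loop count has mean
$$\tfrac\rho2\big(r^2\phi Q_{\alpha_{j+1}}\phi^\top-r\,\phi\operatorname{diag}(Q_{\alpha_{j+1}})\big).$$
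So (14) gives $|\delta_\iota(H)|\lesssim\rho t/r$ for such counts.

Let $H'$ be an independent copy of $H$. The divergence of the binomial mixture from the null satisfies
$$1+\chi^2=\mathbb E\prod_\iota\Big(1+\frac{\delta_\iota(H)\delta_\iota(H')}{q_\iota(1-q_\iota)}\Big)^{N_\iota}\le\mathbb E\exp\Big(C\nu t^2\Big[|H\cap H'|+\frac1m+\frac1r\Big]\Big).$$
To see the inequality, note that at most $m|H\cap H'|+K^2$ pairs of groups meet both $H$ and $H'$. Each contributes $O(\nu t^2/m)$ to the exponent, as does each of the at most $2K$ non-loop counts inside groups of $H\cup H'$. All remaining counts together contribute $O(mr\rho t^2)=O(\nu t^2/r)$.

Now $\nu t^2\le\eta^2\log m$, $r\ge\log m$, and $|H\cap H'|\sim\mathrm{Bin}(K,K/m)$. Hence
$$1+\chi^2\le e^{2C\eta^2}\big(1+Km^{C\eta^2-1}\big)^K.$$
For small $\eta$ and large $C_1$, the overall total variation is at most $1/2$.

Finally, $(rs)^{-1/2}\le\min\{s^{-1/2},\nu^{-1/2}\}$, which is an arbitrarily small fraction of $t$ for large $C_1$. So (13) gives
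$$\mathcal R\gtrsim\min\{1,\sqrt{\log m/\nu}\}.\tag{18}$$
In particular, (17) holds in this regime too. In both regimes, therefore, (13) improves to $\mathcal R\gtrsim t$.

**Step 5: Unknown connection probabilities.** Take $t=\eta\min\{1,1/(mr\sqrt\rho)\}$, and let $j$ attain the first maximum in (15). Compare $(Q_{\alpha_j},\Phi_0)$ with $(Q_{\alpha_{j+1}},\Phi_0)$. The subgraphs on the measured nodes have Kullback–Leibler divergence $O((mr)^2\rho t^2)=O(\eta^2)$. Hence
$$\mathcal R\gtrsim\min\{1,1/(mr\sqrt\rho)\}.\tag{19}$$

**Step 6: Imbalance.** We show that $\mathcal R\gtrsim\min\{1,\beta\}$. By (19) we may assume $\beta\ge4/(mr)$. Let $t$ be the largest multiple of $1/n$ not exceeding $\min\{\beta/2,1/(8K)\}$. Take
$$Q_\circ=(I+J)/4,\qquad d^{(j)}=\mathbf 1/K+jt(e_1-e_2)\quad(0\le j\le\ell),$$
where $\ell t\in[1/(8K),1/(4K)]$.

The eigenvector equation gives $x_k\propto1/(4\kappa-d_k)$, with $\kappa\le1/2$. Thus $x_1/x_2$ equals $1$ at $j=0$ and is at least $1+\ell t$ at $j=\ell$. By (12) and telescoping, some consecutive pair has $\|\pi_j-\pi_{j+1}\|_1\gtrsim t$.

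Choose $\Phi$ with at most one mixed row and $\|\tilde d-d^{(j)}\|_\infty\le1/(mr)$. Since $mr\le n/2$, it can be realized under both $d^{(j)}$ and $d^{(j+1)}$. Both imbalances are at most $\beta$, and the two laws of $\tilde A$ coincide. Each community has $\gtrsim m$ pure rows, so by (F1) the centers are at distance at least
$$cm\left\|\frac{\pi_j}{\|\Phi\pi_j\|_1}-\frac{\pi_{j+1}}{\|\Phi\pi_{j+1}\|_1}\right\|_1\gtrsim\|\pi_j-\pi_{j+1}\|_1\gtrsim t.$$
Hence $\mathcal R\gtrsim\min\{1,\beta\}$. Together with (17)–(19), this proves the theorem. ∎

### A.7 Proof of Proposition 2

Take $Q_\circ=(I+J)/4$. Let half of the rows of $\Phi$ be $(\frac23,\frac16,\frac16)$, a quarter be $(\frac13,\frac23,0)$, and a quarter be $(\frac13,0,\frac23)$. Put $\Phi'_{ik}=\frac23-\Phi_{ik}$. Both matrices have rank $3$. Take the community proportions to be their column means, $d=(\frac12,\frac14,\frac14)$ and $d'=(\frac16,\frac5{12},\frac5{12})$.

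For this $Q_\circ$, the law of $\tilde A$ depends only on the numbers of same-community pairs within and between groups. These are determined by $\Phi\Phi^\top$. Since $\Phi'\Phi'^\top=\Phi\Phi^\top$, the two laws coincide.

In both models $x_2=x_3$. The ratio $x_1/x_2$ equals $\xi=(1+\sqrt{17})/4$ in the first model and $\xi'=(\sqrt{201}-11)/4$ in the second. The vector $\Phi x^2$, and its counterpart in the second model, is constant on each half of the rows. The ratios of the two values are
$$\frac{2\xi^2+1}{\xi^2+2}>1.17\qquad\text{and}\qquad\frac3{\xi'^2+2}<1.15.$$
The normalized vectors are therefore a constant distance apart. By Proposition 1, when $n\rho^2$ is large, each target is arbitrarily close in expectation to its own normalized vector. An estimator has the same law under both models, so the triangle inequality completes the proof. ∎
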